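\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}

\title{The null distribution of the $pMSE$ for synthetic data\\ when the propensity score model is large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general utility of synthetic data is often reported through the propensity score mean-squared error ($pMSE$). Snoke, Raab, Nowok, Dibben and Slavkovic derived a chi-squared null distribution for this measure when the propensity score model is a logistic regression with a fixed number $k$ of parameters. We obtain the null distribution for every $k=o(N)$, where $N$ is the combined number of records, under moment conditions on the predictors. It is a noncentral chi-squared distribution with a shift, and we evaluate the shift when the synthesis reproduces the means of the predictors. If it also reproduces their covariances and the two datasets have equal size, the usual approximation holds if and only if $k=o(N^{4/5})$. For unequal sizes the boundary is $N^{2/3}$, apart from one exceptional ratio. It is also $N^{2/3}$ for Normal synthesis assessed with first-order interactions. We give a corrected statistic that is chi-squared throughout $k=o(N)$, and we correct the fixed-$k$ result for unmatched means and for incomplete synthesis.
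\end{abstract}

\section{Introduction}
An agency that releases synthetic records in place of confidential ones needs some check that the two sets of records have similar distributions. Woo et al.\ (2009) proposed fitting a model that tries to tell them apart, and summarizing its success by the $pMSE$. Even a perfect synthesis gives a positive $pMSE$, so the observed value needs a reference distribution. Snoke et al.\ (2018) supplied one for logistic models. It underlies the $pMSE$ ratio and the standardized $pMSE$, and it remains the reference used in the \emph{synthpop} package (Raab, Nowok and Dibben, 2021).

Their derivation treats the number $k$ of parameters as fixed. It also makes two assumptions: that all fitted scores are close to the proportion of synthetic records, and that the synthesis reproduces the mean of every predictor. In applications $k$ is large, because interactions are needed to detect a poor synthesis. The health survey example of Snoke et al.\ has 964 degrees of freedom for 17,442 combined records. Here $k^{3/2}$ exceeds $N$, which is outside the range in which classical chi-squared approximations are usually valid.

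In this paper we drop both assumptions and let $k$ grow at any rate $o(N)$. We find the limiting distribution over this whole range, and we determine exactly when the original approximation holds in several standard settings. With equal sample sizes two errors of order $k^2/N$ can vanish together, and the approximation then lasts until $k$ is of order $N^{4/5}$.

In Section 2 we review the measure and earlier work. In Section 3 we state the results, and in Section 4 we give examples. Section 5 contains recommendations and the questions left open. The proofs are in the two appendices.

\section{Brief Review of the Propensity Score Measure}
\subsection{The $pMSE$ and its chi-squared approximation}
There are $n_1$ original and $n_2$ synthetic records, with $N=n_1+n_2$ and $c=n_2/N$. Each record gives a vector of $d=k-1\ge1$ predictors, which may include interactions. We write $x_i$ for the original vectors and $s_j$ for the synthetic ones. Their means are $\bar x$ and $\bar s$, and $S=n_1^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)'$.

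A logistic regression of the source of each record on these predictors and an intercept gives fitted probabilities $\hat p_i$ of being synthetic. Put
\[
pMSE=\frac1N\sum_{i=1}^N(\hat p_i-c)^2,\qquad T=\frac{N\cdot pMSE}{c(1-c)^2}.
\]
The result of Snoke et al.\ is that, under correct synthesis and given the original data, $T$ is approximately $\chi^2_d$. The $pMSE$ ratio is $T/d$ and the standardized $pMSE$ is $(T-d)/\sqrt{2d}$. We write $T_0$ for the value of $T$ when the $\hat p_i$ are fitted by least squares instead.

\subsection{Related work}
Later work on the null $pMSE$ has been mainly empirical. Raab, Nowok and Dibben (2021) examined it by simulation, Bowen and Snoke (2021) estimated it by resampling, and Drechsler (2022) gave examples in which general utility measures mislead. We know of no distribution theory for the logistic $pMSE$ with growing $k$.

More is known about other statistics. Portnoy (1988) proved Wilks' theorem in exponential families when $d^{3/2}/N\to0$. Chardon, Pathak and Zhivotovskiy (2026) showed that this is the exact range for the logistic likelihood ratio with Gaussian design and independent labels. Fan, Demirkaya and Lv (2019) and Sur, Chen and Cand\`es (2019) described the failure of classical tests for individual coefficients. The statistic $T_0$ is a function of Hotelling's $T^2$, whose behaviour in high dimensions was studied by Pan and Zhou (2011) and Li, Pan and Zhou (2026). These results do not apply here, because the labels are fixed and the second sample is drawn from a model fitted to the first.

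Our proofs use the leave-one-out method of El Karoui et al.\ (2013) and the resolvent method of Silverstein and Bai (1995). Lemma~\ref{lem:herm} is a version of the near-linearity of high-dimensional projections found by Hall and Li (1993).

\section{Null Distribution of the $pMSE$ with Many Predictors}
\subsection{Conditions}
We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$, $\|\cdot\|_8$, etc.\ for the $L^2$, $L^8$, etc.\ norms of a random variable. Call a distribution on $\mathbb R^d$ with nonsingular covariance \emph{$K$-regular} if a draw $s$, standardized to mean $0$ and covariance $I$, satisfies
\begin{equation}\label{reg}
\|v's\|_{16}\le K|v|,\qquad \|s'Bs-\tr B\|_8\le Kd^{3/4}\|B\|
\end{equation}
for all vectors $v$ and symmetric matrices $B$. For fixed $d$ this asks only for sixteen moments. It holds with $K$ free of $d$ for independent coordinates with bounded standardized sixteenth moments, for all log-concave distributions, and for the main effects and first-order interactions of a Normal vector (Section~\ref{app:reg}).

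Until Section~\ref{sec:fixed} all variables are synthesized. The $x_i$ are independent draws from a distribution $P$. Given the original data $\cD$, the $s_j$ are independent draws from a distribution $Q$, which may depend on $\cD$ in any way. Any random parameter draws made by the synthesizer are counted as part of $\cD$. Let $\Sigma_P,\Sigma_Q$ be the covariance matrices and $\mu_Q$ the mean of $Q$, and define
\[
W=n_2(\bar s-\bar x)'\Sigma_Q^{-1}(\bar s-\bar x),\qquad
\delta=n_2(\mu_Q-\bar x)'\Sigma_Q^{-1}(\mu_Q-\bar x).
\]
We assume the following.
\begin{itemize}
\item[(A1)] $N\to\infty$, $c\in(0,1)$ is fixed, and $d=o(N)$.
\item[(A2)] For a fixed $K$, both $P$ and, with probability tending to one, $Q$ are $K$-regular.
\item[(A3)] $\|\Sigma_P^{-1/2}\Sigma_Q\Sigma_P^{-1/2}-I\|=o_P(1)$ and $\delta=O_P(d)$.
\end{itemize}
Condition (A3) is our version of correct synthesis. The covariance of the predictors is estimated consistently, and their mean is estimated at the usual rate.

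\subsection{Theoretical Results: The Null $pMSE$ Distribution}
Let $\chi^2_d(\delta)$ denote a chi-squared variable with noncentrality $\delta$.

\begin{theorem}\label{th1}
Under (A1)--(A3) the logistic fit exists with probability tending to one. There is a function $b$ of the original data, with $b=o_P(d)$, such that $T=W+b+o_P(\sqrt d)$ and
\[
\sup_x\big|\Pr(T-b\le x\mid\cD)-\Pr(\chi^2_d(\delta)\le x\mid\cD)\big|=o_P(1).
\]
\end{theorem}

With $d$ fixed and $\mu_Q=\bar x$ this is the result of Snoke et al. When $d=o(N^{7/8})$ the second inequality in (\ref{reg}) is not needed for Theorem~\ref{th1}.

Suppose now that the means are matched, so that $\mu_Q=\bar x$ and $\delta=0$. Theorem~\ref{th1} then says that the usual scale $\sqrt{2d}$ is right for all $d=o(N)$, and only the centre can be wrong. To evaluate the centre, put $A=\Sigma_Q^{-1/2}S\Sigma_Q^{-1/2}$ and let $t$ be the positive solution of
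\begin{equation}\label{fp}
t=\tr\Big\{\Big(n_1A+\frac{n_2}{1+t}I\Big)^{-1}\Big\}.
\end{equation}
For $d<n_2$ there is exactly one, since the right side divided by $t$ decreases from infinity to a value below one. Define
\[
b_0=\frac{Nt}{1+(1-c)t}-d,\qquad
b_1=\begin{cases}\dfrac{(1-2c)^2}{2c}\,\dfrac{d^2}{N},&c\ne1/2,\\[3mm]\dfrac{d^3}{6N^2},&c=1/2.\end{cases}
\]

\begin{theorem}\label{th2}
Assume (A1)--(A3) and $\mu_Q=\bar x$. Then
\[
T_0=W+b_0+o_P(\sqrt d),\qquad b=b_0+b_1+o_P(b_1+\sqrt d).
\]
\end{theorem}

The term $b_0$ comes from inverting a large covariance matrix, and $b_1$ from the curvature of the logistic function. The theorem gives two corrected statistics that the data holder can compute. The statistic $T-b_0-b_1$ is asymptotically $\chi^2_d$ for $d=O(N^{4/5})$ when $c=1/2$, and for $d=O(N^{2/3})$ otherwise. The statistic $T_0-b_0$ is asymptotically $\chi^2_d$ for every $d=o(N)$ and every $c$.

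\subsection{Range of validity of the chi-squared approximation}
We consider two kinds of synthesis, both with $\mu_Q=\bar x$.
\begin{itemize}
\item[(M)] \emph{Matched covariances.} Condition (A2) holds and $\Sigma_Q=S$. An example is Normal synthesis assessed with main effects.
\item[(N)] \emph{Normal synthesis with interactions.} The records are nonsingular $p$-variate Normal, and are synthesized from the Normal distribution fitted by maximum likelihood. The predictors are all main effects and first-order interactions, with or without the squares. This is the design of the main simulation of Snoke et al.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Leading term of the shift, and exact range of the $\chi^2_d$ approximation.}\label{tab}
\begin{tabular}{llcc}
\toprule
Synthesis & Synthetic proportion & $b^*$ & Range\\
\midrule
(M) & $c=1/2$ & $-\dfrac{d^3}{12N^2}$ & $d=o(N^{4/5})$\\[4mm]
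(M) & $c\notin\{1/2,1/4\}$ & $\dfrac{(2c-1)(4c-1)}{2c}\,\dfrac{d^2}{N}$ & $d=o(N^{2/3})$\\[4mm]
(N) & any $c$ & $\Big\{c+\dfrac{(1-2c)^2}{2c}\Big\}\dfrac{d^2}{N}$ & $d=o(N^{2/3})$\\[2mm]
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{th3}
Assume (A1). In each row of Table~\ref{tab},
\[
T=W+\{1+o_P(1)\}\,b^*+o_P(\sqrt d).
\]
The Kolmogorov distance between $T$ and $\chi^2_d$ tends to zero, either unconditionally or in probability given $\cD$, if and only if $d$ lies in the stated range. If $b^*/\sqrt{2d}$ has a finite nonzero limit, the standardized $pMSE$ is asymptotically Normal with that mean and variance one. If $b^*/\sqrt{2d}\to\pm\infty$, the standardized $pMSE$ tends to $\pm\infty$ in probability.
\end{theorem}

Under (M) with $c=1/4$, the terms of order $d^2/N$ in $b_0$ and $b_1$ cancel each other. The approximation then holds at least for $d=O(N^{2/3})$. We have not determined the boundary for this one ratio.

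\subsection{Unmatched means and incompletely synthesized data}\label{sec:fixed}
Snoke et al.\ argue that correct synthesis matches the means in large samples. The difference does tend to zero, but it is in general of order $N^{-1/2}$, so $\delta$ does not. The argument of Chernoff and Lehmann (1954) gives the resulting unconditional distribution for fixed $k$. It also covers incomplete synthesis.

Let the records $(X_i,Y_i)$ be independent and identically distributed, with $Y$ given $X$ following a parametric model at $\theta_0$. The $X_i$ are kept and the $Y_i$ are redrawn independently from the model at $\hat\theta$. Either $X$ is empty, or $n_1=n_2$. Let $x=x(X,Y)$ be the predictor vector, with nonsingular covariance $V$. Let $\ell$ be the score, with $E(\ell\mid X)=0$ and nonsingular $\mathcal J=E\ell\ell'$.

We assume that $\hat\theta-\theta_0=\mathcal J^{-1}n_1^{-1}\sum_i\ell_i+o_P(N^{-1/2})$. Near $\theta_0$ we assume that $E_\theta(xx'\mid X)$ is continuous, and that $\mu(X,\theta)=E_\theta(x\mid X)$ is continuously differentiable, with derivative $E(x\ell'\mid X)$ at $\theta_0$. We also assume that, near $\theta_0$, the derivative and $E_\theta(|x|^4\mid X)$ are bounded by an integrable function of $X$. Put
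\[
\Omega=E\Var(x\mid X),\qquad \Gamma=E(x\ell')\,\mathcal J^{-1}E(\ell x').
\]

\begin{proposition}\label{prop}
For fixed $k$ and $c$, $T$ converges in distribution to a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of $V^{-1}\{\Omega+(n_2/n_1)(\Omega-\Gamma)\}$.
\end{proposition}

For complete synthesis $\Omega=V$, and the weights lie between $1$ and $1/(1-c)$. The limit is $\chi^2_d$ exactly when $\Gamma=V$, that is, when every centred predictor is a linear combination of the scores.

\section{Examples}
The simulation of Snoke et al.\ is of type (N), with $d=55$ and $N=10{,}000$. Here $b^*=0.15$, which moves the standardized $pMSE$ by $0.014$. This agrees with the good fit that they report. At the sizes of their health survey example, $d=964$ and $N=17{,}442$, the leading term moves the standardized $pMSE$ by $-0.006$ under (M) and by $0.61$ under (N). Those data are categorical, so these two figures only indicate the scale of the effect.

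Two small examples show that correct synthesis alone does not give the chi-squared limit. First, synthesize a Normal variable $Y$ from its fitted distribution with $n_1=n_2$, and use the predictors $Y,Y^2,Y^3$. The limit is $\chi^2_2+2\chi^2_1$ rather than $\chi^2_3$.

Second, let $Y=X^2+\varepsilon$, with $X$ and $\varepsilon$ independent standard Normal. Keep $X$, synthesize $Y$ from its regression on $1$ and $X^2$, and use the predictors $X,Y$. Then $V=\operatorname{diag}(1,3)$ and $\Omega=\Gamma=\operatorname{diag}(0,1)$. The limit is $\chi^2_1/3$, whereas counting the synthesized predictors gives $\chi^2_1$.

\section{Conclusions}
When the means of the predictors are matched, the $pMSE$ ratio tends to one whenever $d\to\infty$ and $d=o(N)$. The standardized $pMSE$ is less robust. It can diverge under a correct synthesis, in either direction, and Table~\ref{tab} shows where this starts. For large propensity score models we recommend reporting $(T_0-b_0-d)/\sqrt{2d}$, which needs only a least squares fit and the solution of (\ref{fp}). When the means are not matched, the noncentrality in Theorem~\ref{th1} should be taken into account.

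Our conditions exclude sparse tables, and incomplete synthesis is treated only for fixed $k$. The case $c=1/4$ under (M), the lower-order terms of $b$, and the case of $d$ proportional to $N$ remain open.

\section{Appendix I}
\subsection{Preliminaries}
Write $n=n_1$, $m=n_2$ and $\kappa=d/N$. By passing to subsequences, we may suppose that $d$ is constant or tends to infinity.

The statistics are unchanged by affine changes of the predictors. Let $y_i$ denote the original vectors standardized by $P$, and compute $\mu_Q,\Sigma_Q$ in those coordinates. From now on we use the coordinates in which $Q$ is standardized, so that $x_i=\Sigma_Q^{-1/2}(y_i-\mu_Q)$ and $\delta=m|\bar x|^2$. By (A3), $(1,x_i')'=U(1,y_i')'$ for a matrix $U$ with $\|U-I\|=o_P(1)$.

Let $z_1,\dots,z_N$ be the rows of the design matrix $Z$, including the intercept, and put $\xi=\sum_js_j$. The Marcinkiewicz--Zygmund and Minkowski inequalities give, conditionally on $\cD$,
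\[
\|v'\xi\|_{16}\le C\sqrt N|v|,\qquad \||s_j|\|_{16}\le C\sqrt d,\qquad \||\xi|\|_{16}\le C\sqrt{Nd}.
\]
If $\Phi$ is a function of the synthetic rows and $\Phi_j$ does not depend on row $j$, the Efron--Stein and Burkholder inequalities give
\begin{equation}\label{ES}
\Var\Phi\le\sum_j\|\Phi-\Phi_j\|_2^2,\qquad \|\Phi-E\Phi\|_8^2\le C\sum_j\|\Phi-\Phi_j\|_8^2.
\end{equation}

\begin{lemma}\label{lem:cov}
Let $z_j=(1,s_j')'$, $j\le m$, with the $s_j$ independent draws from a standardized $K$-regular distribution and $d=o(m)$.
\begin{itemize}
\item[(i)] $\|m^{-1}\sum z_jz_j'-I\|$ tends to zero in probability and is bounded in $L^8$.
\item[(ii)] There is $\epsilon_m\to0$ such that, with probability tending to one, $\|m^{-1}\sum w_jz_jz_j'\|\le C\bar w^{1/2}+\epsilon_m$ for all $w\in[0,1]^m$, where $\bar w$ is the mean of the $w_j$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{reg}), $E\max_j|s_j|^{16}\le C(d^8+md^6)=o(m^8)$. When $d=o(m^{7/8})$, the cruder bound $Cmd^8$ suffices. Tikhomirov (2018, Corollary 2) shows that, under the first inequality in (\ref{reg}) and for $m\ge2d$,
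\[
\Big\|m^{-1}\sum s_js_j'-I\Big\|\le C\Big(m^{-1}\max_j|s_j|^2+\sqrt{d/m}\Big)
\]
with probability at least $1-1/d$. For constant $d$ use Chebyshev's inequality instead. Since $E|\bar s|^2=d/m$, convergence in (i) follows.

The Hoffmann-J{\o}rgensen inequality (Ledoux and Talagrand, 1991, Proposition 6.8) bounds the $L^8$ norm of $\|m^{-1}\sum z_jz_j'\|$ by a constant times the sum of a fixed upper quantile of it and $\|m^{-1}\max_j|z_j|^2\|_8$. This completes (i).

For fixed $L$ the function $\min(x^2,L)$ is $2\sqrt L$-Lipschitz. By symmetrization and contraction, $m^{-1}\sum\min\{(v'z_j)^2,L\}$ is within $O_P(\sqrt{d/m})$ of its expectation, uniformly in $|v|=1$. Subtracting from (i) and using the fourth moment gives
\[
\sup_{|v|=1}m^{-1}\sum\{(v'z_j)^2-L\}_+\le C/L+o_P(1).
\]
The norm in (ii) is therefore at most $L\bar w+C/L+o_P(1)$. Take $L=\min(\lceil\bar w^{-1/2}\rceil,L_0)$ and let $L_0$ tend to infinity slowly.
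\end{proof}

The convergence in (i) and the bound (ii) pass from the $y_i$ to the original rows of $Z$ through $U$. Hence, for a large constant $D$ and some $\epsilon_N\to0$, the original data have the following properties with probability as close to one as we wish:
\begin{itemize}
\item $Q$ is $K$-regular, $\delta\le Dd$ and $n^{-1}\sum|x_i|^{16}\le Dd^8$;
\item the original rows satisfy $\|n^{-1}\sum z_iz_i'-I\|\le\epsilon_N$ and the bound in (ii).
\end{itemize}
Except in Lemma~\ref{lem:herm}, we fix in this appendix an arbitrary sequence of such datasets and take expectations over the synthetic rows. Constants may depend on $c$, $K$ and $D$. A limit that holds for every such sequence holds uniformly over these datasets, and so holds in probability under the joint distribution. We put $\Lambda=1+\|Z'Z/N\|$, so that $\|\Lambda\|_8\le C$.

\subsection{Proof of Theorem \ref{th1}}
\paragraph{A strongly convex fit.} Let
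\[
f(\eta)=\operatorname{expit}\Big\{\operatorname{logit}c+\frac{\eta}{c(1-c)}\Big\}-c.
\]
Then $f(0)=0$, $f'(0)=1$ and $f'>0$, and $f$ and each of its derivatives are bounded. Let $a_i$ be $1-c$ for synthetic rows and $-c$ for original rows. The vector $\omega=Z'a$ has first entry zero and remaining entries $(1-c)(\xi-m\bar x)$. Thus
\[
|\omega|^2/N=c(1-c)^2W,\qquad \||\omega|\|_{16}\le C\sqrt{Nd}.
\]

Let $\pi(\beta)=\pi_0(|\beta|)$, where $\pi_0(0)=\pi_0'(0)=0$ and $\pi_0''(x)=\min\{(x-1)_+,1\}$. This function is convex and vanishes for $|\beta|\le1$. Its Hessian is Lipschitz in operator norm with an absolute constant, and is at least $I/4$ for $|\beta|\ge2$. Put
\[
\cL(\beta)=\sum_i\int_0^{z_i'\beta}f(\eta)\,d\eta-\omega'\beta+N\pi(\beta).
\]
Without the last term, this is the negative logistic log-likelihood up to reparametrization and constants.

If $|\beta|\le2$, at most $8n/M^2$ original rows have $|z_i'\beta|>M$. For a large fixed $M$, Lemma~\ref{lem:cov} shows that the other original rows have $\sum z_iz_i'\succeq nI/2$. Hence there is $\lambda>0$ with
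\begin{equation}\label{sc}
\nabla^2\cL(\beta)\succeq\lambda NI\quad\text{for all }\beta,\text{ whatever the synthetic rows.}
\end{equation}
The minimizer $\hat\beta$ therefore satisfies $|\hat\beta|\le|\omega|/(\lambda N)=O_P(\sqrt\kappa)$. With probability tending to one it lies inside the unit ball. It is then the logistic estimate, and $G=\sum_if(z_i'\hat\beta)^2$ equals $c(1-c)^2T$.

Put $\eta_i=z_i'\hat\beta$. Since $N^{-1}\sum\eta_i^2=o_P(1)$, Lemma~\ref{lem:cov} gives
\begin{equation}\label{wt}
\Big\|N^{-1}\sum_iw(\eta_i)z_iz_i'-I\Big\|=o_P(1)
\end{equation}
for every bounded Lipschitz function $w$ with $w(0)=1$. The choice $w=f(\eta)/\eta$ and the score equations give $\omega=N\{I+o_P(1)\}\hat\beta$. The choice $w=f(\eta)^2/\eta^2$ then gives
\[
\Phi:=G-|\omega|^2/N=o_P(d).
\]

\paragraph{The variance of $\Phi$.} Delete one synthetic row $z$, and mark quantities computed without it by a minus sign. Let $\beta_-$ minimize $\cL_-$, and put
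\[
\cH=\nabla^2\cL_-(\beta_-),\qquad \gamma=2\sum\nolimits_-f(z_i'\beta_-)f'(z_i'\beta_-)z_i.
\]
These are independent of $z$. We have $\|\cH^{-1}\|\le C/N$, $|\gamma|\le CN\Lambda|\beta_-|$ and $\||\beta_-|\|_{16}\le C\sqrt\kappa$.

Now $\nabla\cL_-(\hat\beta)=\rho z$, where $\rho=1-c-f(z'\hat\beta)\in(0,1)$. By (\ref{sc}), $\Delta=\hat\beta-\beta_-$ satisfies $|\Delta|\le C|z|/N$. It follows that
\[
\|f(z'\hat\beta)\|_8\le C\|z'\beta_-\|_8+C\||z|^2\|_8/N\le C\sqrt\kappa.
\]
Write $O_2(\kappa)$ for a term whose $L^2$ norm is at most $C\kappa$. Taylor's theorem gives
\[
G-G_-=f(z'\hat\beta)^2+\gamma'\Delta+O(\Lambda|z|^2/N)=\gamma'\Delta+O_2(\kappa).
\]

Compare $\Delta$ with $\Delta_0=\rho\cH^{-1}z$. By (\ref{sc}) and Taylor's theorem for the gradient,
\[
\lambda N|\Delta-\Delta_0|\le|\nabla\cL_-(\beta_-+\Delta_0)-\cH\Delta_0|\le CN\sqrt\Lambda\,\Theta,
\]
where
\[
\Theta=\Big\{N^{-1}\sum\nolimits_-(z_i'\cH^{-1}z)^4\Big\}^{1/2}+|z|^2/N^2.
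\]
Jensen's inequality and conditioning on the other rows give $\|\Theta\|_8\le C\kappa/N$. H\"older's inequality then gives
\[
\|\gamma'(\Delta-\Delta_0)\|_2\le CN\big\|\Lambda^{3/2}|\beta_-|\Theta\big\|_2\le C\kappa^{3/2}.
\]
Also $\|z'\cH^{-1}\gamma\|_4\le C\sqrt\kappa$, so replacing $\rho$ by $1-c$ in $\gamma'\Delta_0$ costs $O_2(\kappa)$. Since $\omega=\omega_-+(1-c)z$, we obtain
\[
\Phi-\Phi_-=(1-c)\,z'(\cH^{-1}\gamma-2\omega_-/N)+O_2(\kappa).
\]

Apply (\ref{wt}) to the reduced data, with $w$ equal to $f'$, $f/\eta$ and $ff'/\eta$. It shows that $\cH^{-1}\gamma$ and $2\omega_-/N$ are both $2\beta_-+o_P(\sqrt\kappa)$. The length of their difference has $L^4$ norm $O(\sqrt\kappa)$, so its mean square is $o(\kappa)$. Since $Ezz'=I$, we get $\|\Phi-\Phi_-\|_2^2=o(\kappa)$, and (\ref{ES}) gives $\Var\Phi=o(d)$.

Define $b=E(\Phi\mid\cD)/\{c(1-c)^2\}$. Then $T=W+b+o_P(\sqrt d)$. Because $\Phi=o_P(d)$, we also have $b=o(d)$.

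\paragraph{The distribution of $W$.} We have $W=|\xi/\sqrt m-\sqrt m\,\bar x|^2$, so for constant $d$ the central limit theorem applies directly. For $d\to\infty$, put $w_j=m^{-1}\sum_{i<j}s_i-\bar x$. Then
\[
W-d-\delta=\sum_j2s_j'w_j+O_P(d/\sqrt m),
\]
and the remainder is $o_P(\sqrt d)$. The sum is a martingale. Its conditional variance $4\sum|w_j|^2$ has mean $2d(1-1/m)+4\delta$, and standard deviation $O(\sqrt d)$ because $\Var|w_j|^2\le Cd/m^2$. Moreover $\sum E(s_j'w_j)^4\le Cd^2/m$.

By the martingale central limit theorem, $(W-d-\delta)/\sqrt{2d+4\delta}$ tends to $N(0,1)$, and the same is true with $\chi^2_d(\delta)$ in place of $W$. Along subsequences on which $\delta/d$ converges, all these limits are continuous. The error $o_P(\sqrt d)$ can therefore be ignored, and the distribution functions converge uniformly. \qed

\subsection{Proof of Theorem \ref{th2}: the least squares fit}
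Now $\bar x=0$ and $\|A-I\|\to0$. Put
\[
R=\Big(nA+\sum_js_js_j'\Big)^{-1},\qquad q=\xi'R\xi.
\]
Subscripts on $R$, $\xi$ and $q$ indicate deleted synthetic rows. All the matrices $R,R_j,R_{12}$ have norm at most $C/N$.

Let $H$ be the projection onto the columns of $Z$, and put $u=Ha$. Let $\tilde z_i$ be $z_i$ without its intercept. The centred scatter matrix of the $\tilde z_i$ is $R^{-1}-\xi\xi'/N$, so the Sherman--Morrison formula gives
\begin{equation}\label{u}
u_i=(1-c)\frac{\tilde z_i'R\xi-q/N}{1-q/N},\qquad T_0=\frac{|u|^2}{c(1-c)^2}=\frac{q}{c(1-q/N)}.
\end{equation}
Put $\alpha_j=s_j'R_js_j$ and $\nu_j=s_j'R_j\xi_j$. Then $\|\alpha_j\|_8\le C\kappa$ and $\|\nu_j\|_{16}\le C\sqrt\kappa$. The same formula gives
\begin{equation}\label{sm}
R\xi-R_j\xi_j=\frac{1-\nu_j}{1+\alpha_j}R_js_j,\qquad s_j'R\xi=\frac{\alpha_j+\nu_j}{1+\alpha_j},\qquad q-q_j=\frac{\alpha_j+2\nu_j-\nu_j^2}{1+\alpha_j}.
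\end{equation}

\paragraph{Fluctuation of $q$.} Deleting row $j$ changes $q-N^{-1}\sum_{i\ne l}s_i's_l$ by
\[
2s_j'(R_j-I/N)\xi_j+O_2(\kappa).
\]
This has mean square $o(\kappa)$, because $\|NR_j-I\|$ is bounded and tends to zero in probability. By (\ref{ES}),
\begin{equation}\label{qf}
q-Eq=N^{-1}\sum_{i\ne l}s_i's_l+o_P(\sqrt d)=c(W-d)+o_P(\sqrt d).
\end{equation}

\paragraph{Mean of $q$.} We have $Eq=mE\{\alpha_1/(1+\alpha_1)\}+m(m-1)E(s_1'Rs_2)$. Put $\gamma_{il}=s_i'R_{12}s_l$ for $i,l\in\{1,2\}$. Then
\[
s_1'Rs_2=\frac{\gamma_{12}}{(1+\gamma_{11})(1+\gamma_{22})-\gamma_{12}^2}
=\frac{\gamma_{12}}{(1+\gamma_{11})(1+\gamma_{22})}+O(|\gamma_{12}|^3),
\]
since both denominators are at least one. Here $E|\gamma_{12}|^3\le Cd^{3/2}/N^3$. For any fixed $B\succeq0$ with $\|B\|\le C/N$, the conditions $Es=0$ and $Ess'=I$ imply
\begin{equation}\label{cv}
\Big|E\frac{s}{1+s'Bs}\Big|^2\le\Var(s'Bs)\le Cd^{3/2}/N^2.
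\end{equation}
Conditioning on $R_{12}$ now gives $E(s_1'Rs_2)=O(d^{3/2}/N^3)$.

Put $\bar t=E\alpha_1=E\tr R_1$. Deleting row $j$ changes the trace of $R$ or $R_1$ by at most $C|s_j|^2/N^2$. So (\ref{reg}) and (\ref{ES}) give $\Var\alpha_1\le Cd^{3/2}/N^2$. Hence
\[
E(1+\alpha_1)^{-1}=(1+\bar t)^{-1}+O(d^{3/2}/N^2),\qquad Eq=\frac{m\bar t}{1+\bar t}+O(d^{3/2}/N).
\]

Let $\bar R=\{nA+mI/(1+\bar t)\}^{-1}$ and $g=s_1'R_1\bar Rs_1$. The identity $\bar R-R=\bar R(R^{-1}-\bar R^{-1})R$ gives
\[
\tr\bar R-E\tr R=mE\frac{g}{1+\alpha_1}-\frac{m}{1+\bar t}E\tr(\bar RR).
\]
As for $\alpha_1$, we have $\Var g\le Cd^{3/2}/N^4$. Also $Eg=E\tr(\bar RR)+O(d/N^3)=O(d/N^2)$. By the Cauchy--Schwarz inequality, the right side of the display is $O(d^{3/2}/N^2)$.

Since $E\tr R=\bar t+O(d/N^2)$, the number $\bar t$ solves (\ref{fp}) up to an error $O(d^{3/2}/N^2)$. The right side of (\ref{fp}) has derivative $O(\kappa)$ on $[0,\infty)$, so $|\bar t-t|=O(d^{3/2}/N^2)$. As $d^{3/2}/N=o(\sqrt d)$, equation (\ref{qf}) becomes
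\[
q=\frac{mt}{1+t}+c(W-d)+o_P(\sqrt d).
\]
The function of $q$ in (\ref{u}) takes the value $d+b_0$ at $mt/(1+t)$. Its derivative is $\{1+o(1)\}/c$ for $q=o(N)$. This proves $T_0=W+b_0+o_P(\sqrt d)$.

\subsection{Proof of Theorem \ref{th2}: the curvature term}
Let $e$ have entries $\hat p_i-c-u_i$. The logistic score equations say that $He=0$, so we have the exact identity
\begin{equation}\label{pyth}
T-T_0=\frac{|e|^2}{c(1-c)^2}.
\end{equation}
Put $\sigma^2=c(1-c)^2\kappa$ and $\zeta_i=\tilde z_i'\xi/\sqrt{md}$. For vectors of length $N$ write $[v]_l=(N^{-1}\sum|v_i|^l)^{1/l}$. Functions of one variable act on vectors entry by entry.

\begin{lemma}\label{lem:dec}
We can write $u=\sigma v+u^\sharp$, where $[v]_8=O_P(1)$, $[v-\zeta]_2=o_P(1)$ and $|u^\sharp|^2=o_P(\sqrt d)$.
\end{lemma}

\begin{proof}
Let $\tau=E(R\xi)=mE\{R_1s_1/(1+\alpha_1)\}$. By (\ref{cv}), $|\tau|\le Cd^{3/4}/N$. Put $u_i^\sharp=(1-c)x_i'\tau/(1-q/N)$ on the original rows and $u_i^\sharp=0$ on the others. Since $q=O_P(d)$, we have $|u^\sharp|^2=O_P(d^{3/2}/N)$.

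For an original row, (\ref{sm}) and H\"older's inequality give $\|x_i'(R\xi-R_j\xi_j)\|_8\le C|x_i|/N$. By (\ref{ES}), $\|x_i'(R\xi-\tau)\|_8\le C|x_i|/\sqrt N$. For a synthetic row, (\ref{sm}) gives $\|s_j'R\xi\|_8\le C\sqrt\kappa$. With (\ref{u}), these bounds give $[v]_8=O_P(1)$.

Finally, $\sigma\zeta_i=(1-c)\tilde z_i'\xi/N$ and $\|NR-I\|=o_P(1)$. So (\ref{u}) gives $|u-\sigma\zeta|=o_P(\sqrt d)$, while $N\sigma^2=c(1-c)^2d$.
\end{proof}

Let $h_2(x)=x^2-1$ and $h_3(x)=x^3-3x$ be the Hermite polynomials.

\begin{lemma}\label{lem:herm}
If $d\to\infty$ and $r\in\{2,3\}$, then under the joint distribution $[h_r(v)]_2^2=r!+o_P(1)$ and $[Hh_r(v)]_2=o_P(1)$.
\end{lemma}

\begin{proof}
Fix $L\ge2$. Split the synthetic rows into $L$ blocks of nearly equal size, and let the original rows form one more block. Let $\theta_i$ be the unit vector along $s_i$ for a synthetic row, and along $y_i$ for an original row, chosen arbitrarily if that vector is zero. For a block $J$, let $\xi^J$ be the sum of the $m_J$ synthetic vectors outside $J$. For $i\in J$ put $g_i=\theta_i'\xi^J/\sqrt{m_J}$. Then $[g]_8=O_P(1)$, uniformly in $L$.

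For a synthetic row,
\[
\zeta_i-g_i=\Big(|s_i|\sqrt{\frac{m_J}{md}}-1\Big)g_i+\frac{s_i'(\xi-\xi^J-s_i)}{\sqrt{md}}+\frac{|s_i|^2}{\sqrt{md}}.
\]
Given $\cD$, this has mean square at most $C/L+o(1)$. For an original row the conditional mean square of $\zeta_i-g_i$ is $|x_i/\sqrt d-\theta_i|^2$. The average of these terms is $o_P(1)$, by (\ref{reg}) and $\|U-I\|=o_P(1)$. So $[v-g]_2$ tends to zero in probability as $N\to\infty$ and then $L\to\infty$. The same is true of $[h_r(v)-h_r(g)]_2$, because
\[
[h_r(v)-h_r(g)]_2\le C(1+[v]_6+[g]_6)^2\,[v-g]_2^{1/9}[v-g]_8^{8/9}.
\]
It is therefore enough to prove the lemma for $g$, with $L$ fixed.

Let $\rho_{il}=\theta_i'\theta_l$ for $i,l$ in a block $J$. By (\ref{reg}), a standardized regular vector has squared length below $d/2$ with probability at most $C/d^2$. The inner product of two independent such vectors has fourth moment at most $Cd^2$. Hence
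\[
\sum_{i,l\in J}\rho_{il}^4=O_P(N+N^2/d^2).
\]
Condition on $\cD$ and on the rows in $J$. The joint cumulants of $(g_i,g_l)$ of orders $3$ to $12$ are $O(N^{-1/2})$, uniformly in $i,l$. Up to this error, the joint moments of order at most $12$ are those of a standard Normal pair with correlation $\rho_{il}$. Thus
\begin{align*}
M_{il}:=E\{h_r(g_i)h_r(g_l)\}&=r!\,\rho_{il}^r+O(N^{-1/2}),\\
\operatorname{Cov}\{h_r(g_i)^2,h_r(g_l)^2\}&=O(|\rho_{il}|+N^{-1/2}).
\end{align*}
Chebyshev's inequality gives the first claim.

Let $H_J$ project onto the columns of the part of $Z$ in block $J$, and let $g_J$ be the corresponding part of $g$. The column space of $Z$ lies in the direct sum of these spaces, so $|Hh_r(g)|^2\le\sum_J|H_Jh_r(g_J)|^2$. The matrix $H_J$ is fixed by the conditioning and has rank at most $k$. The conditional mean of the $J$th term is therefore
\[
\tr(H_JM)\le\Big(k\sum_{i,l}M_{il}^2\Big)^{1/2}=O_P(\sqrt{dN}+N/\sqrt d)=o_P(N).\qedhere
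\]
\end{proof}

We now construct an approximate solution of the score equations. Taylor's theorem gives $|f(x)-x-\phi x^r|\le C|x|^{r+1}$ for all real $x$, where $r$ and $\phi$ are as follows. We define an affine function $\eta^0$ at the same time:
\[
\begin{array}{llll}
c\ne1/2:&r=2,&\phi=(1-2c)/\{2c(1-c)\},&\eta^0(x)=x-\phi\sigma^2;\\
c=1/2:&r=3,&\phi=-4/3,&\eta^0(x)=(1-3\phi\sigma^2)x.
\end{array}
\]
In both cases $\psi(x)=f(\eta^0(x))-x$ has a bounded Lipschitz constant, and
\[
|\psi(\sigma x)-\phi\sigma^rh_r(x)|\le C\sigma^{r+1}(1+|x|)^{r+1}.
\]
By Lemma~\ref{lem:dec},
\begin{equation}\label{psi}
|\psi(u)-\phi\sigma^rh_r(v)|=O_P(\sqrt N\sigma^{r+1})+o_P(d^{1/4}).
\end{equation}

The vector $\eta^0(u)$ lies in the column space of $Z$. It equals $Z\beta^0$ with $|\beta^0|=O_P(\sqrt\kappa)$. With probability tending to one the penalty vanishes near $\beta^0$, and then
\[
\nabla\cL(\beta^0)=Z'\{f(Z\beta^0)-a\}=Z'H\psi(u).
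\]
By (\ref{sc}) and the Lipschitz property of $f$,
\begin{equation}\label{stab}
|e-\psi(u)|=|f(Z\hat\beta)-f(Z\beta^0)|\le C\Lambda|H\psi(u)|.
\end{equation}

For constant $d$, (\ref{psi}) and (\ref{stab}) give $|e|=o_P(1)$, and $b_1\to0$. For $d\to\infty$, combine them with Lemma~\ref{lem:herm} to obtain
\[
|e|=\{1+o_P(1)\}(r!\,\phi^2N\sigma^{2r})^{1/2}+o_P(d^{1/4}).
\]
In both cases for $c$ we have $r!\,\phi^2N\sigma^{2r}=c(1-c)^2b_1$. So (\ref{pyth}) gives $T-T_0=b_1+o_P(b_1+\sqrt d)$. Comparison with Theorem~\ref{th1} completes the proof. \qed

\section{Appendix II}
\subsection{Examples of regular distributions}\label{app:reg}
For independent standardized coordinates with bounded sixteenth moments, the first inequality in (\ref{reg}) follows from the Marcinkiewicz--Zygmund inequality. The second follows from $\|s'Bs-\tr B\|_8\le C(\tr B^2)^{1/2}$ (Bai and Silverstein, 2010, Lemma B.26).

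For standardized log-concave distributions, the first inequality is Borell's lemma. Their Poincar\'e constant is $O(\sqrt d)$ (Lee and Vempala, 2017). The $L^8$ form of the Poincar\'e inequality therefore gives $\|s'Bs-\tr B\|_8\le Cd^{1/4}\||Bs|\|_8\le Cd^{3/4}\|B\|$.

For a standardized Normal vector $g\in\mathbb R^p$, an orthonormal basis of the centred quadratic polynomials is
\[
\varphi(g)=\big(g,\ (gg'-I)/\sqrt2\big).
\]
The second component is regarded as a symmetric matrix with the trace inner product. We have $|\varphi(g)|^2=(|g|^4+p)/2$, and the Jacobian of $\varphi$ has squared norm at most $1+2|g|^2$. The Gaussian Poincar\'e inequality gives $\Var(\varphi'B\varphi)\le Cp^3\|B\|^2$. The $L^2$, $L^8$ and $L^{16}$ norms of Gaussian polynomials of degree at most four are equivalent, by hypercontractivity. Since $d\asymp p^2$, both inequalities in (\ref{reg}) follow. Omitting the squares replaces $\varphi$ by an orthogonal projection of $\varphi$ with $p$ fewer dimensions, and this preserves both.

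\subsection{Proof of Theorem \ref{th3}}
\paragraph{Case (M).} Condition (A3) follows from Lemma~\ref{lem:cov}. Here $A=I$, so (\ref{fp}) reads $\kappa=(1-c)t+ct/(1+t)$. In terms of $\vartheta=t/\{1+(1-c)t\}$, this is
\[
\vartheta=\kappa\{1+(2c-1)\vartheta-c(1-c)\vartheta^2\},\qquad b_0=N(\vartheta-\kappa).
\]
Thus $b_0=(2c-1)d^2/N+O(d^3/N^2)$ in general. When $c=1/2$ we get $b_0=-\{1+o(1)\}d^3/(4N^2)$. Adding $b_1$ gives the first two rows of Table~\ref{tab}, and also the remark about $c=1/4$.

\paragraph{Case (N).} Section~\ref{app:reg} gives (A2), and maximum likelihood gives $\mu_Q=\bar x$. Standardize the records by their true distribution. The fitted mean $\hat\mu$ and covariance $\hat\Sigma$ are then within $O_P(\sqrt{p/n})$ of $0$ and $I$, in length and operator norm respectively. Under the fitted distribution, and for symmetric $B$,
\[
\Var(Y'BY+v'Y)=2\tr\{(B\hat\Sigma)^2\}+(v+2B\hat\mu)'\hat\Sigma(v+2B\hat\mu).
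\]
This is $1+O_P(\sqrt{p/n})$ times the true variance, uniformly in $B$ and $v$. So $\|\Sigma_Q-I\|=O_P(\sqrt{p/n})$ in the coordinates of the $y_i$, and (A3) holds.

For constant $d$, Theorem~\ref{th1} finishes the proof. Let $d\to\infty$ and put $F=A-I$, so that $\|F\|=o_P(1)$. When the squares are included, the formula for $|\varphi|^2$ gives $2\tr F=b_{2,p}-p(p+2)$, where $b_{2,p}$ is Mardia's sample kurtosis. It has mean $p(p+2)(n-1)/(n+1)$ and variance
\[
\frac{8p(p+2)(n-3)(n-p-1)(n-p+1)}{(n+1)^2(n+3)(n+5)}
\]
(Mardia, 1974). Hence $\tr F=o_P(1)$. Omitting the squares changes the trace by at most $p$ times the norm of the full matrix $F$. In either case $\tr F=o_P(\sqrt d)$.

Next let $S_y=n^{-1}\sum y_iy_i'$. Then
\[
\tr\{(S_y-I)^2\}=n^{-2}\sum_{i,l}\{(y_i'y_l)^2-|y_i|^2-|y_l|^2+d\}.
\]
The terms with $i=l$ contribute $\{1+o_P(1)\}d^2/n$, by (\ref{reg}). The terms with $i<l$ are centred and uncorrelated, with variance $O(d^2)$, so they contribute $O_P(d/n)$. The matrix $A=\Sigma_Q^{-1/2}(S_y-\bar y\bar y')\Sigma_Q^{-1/2}$ differs from $S_y$ in Frobenius norm by $O_P(\sqrt{dp/n}+d/n)=o_P(d/\sqrt n)$. Therefore $\tr F^2=\{1+o_P(1)\}d^2/n$.

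Put $\theta=1-ct/(1+t)$. Since $t=\{1+o_P(1)\}\kappa$, equation (\ref{fp}) gives
\begin{align*}
Nt=\tr\big[\{\theta I+(1-c)F\}^{-1}\big]
&=\frac d\theta-\frac{1-c}{\theta^2}\tr F+\{1+o_P(1)\}(1-c)^2\tr F^2\\
&=d+\frac{d^2}N+o_P\Big(\frac{d^2}N+\sqrt d\Big).
\end{align*}
Thus $b_0=cd^2/N+o_P(d^2/N+\sqrt d)$, and adding $b_1$ gives the third row.

\paragraph{The ranges.} In each row the stated range is the condition $b^*=o(\sqrt d)$. Within it, Theorem~\ref{th1} gives the $\chi^2_d$ approximation. Outside it there is a subsequence on which $b^*/\sqrt{2d}$ has a nonzero limit, finite or infinite. This forces $d\to\infty$, so $(W-d)/\sqrt{2d}$ tends to $N(0,1)$, both conditionally and unconditionally. The remaining claims follow from the expansion of $T$. \qed

\subsection{Proof of Proposition \ref{prop}}
Put $\bar\mu(\theta)=n^{-1}\sum_i\mu(X_i,\theta)$. Given the original data, Lyapunov's theorem shows that $\sqrt m\{\bar s-\bar\mu(\hat\theta)\}$ is asymptotically $N(0,\Omega)$. A Taylor expansion gives
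\[
\bar\mu(\hat\theta)-\bar x=\frac1n\sum_i\big\{E(x\ell')\mathcal J^{-1}\ell_i-x_i+\mu(X_i,\theta_0)\big\}+o_P(N^{-1/2}).
\]
The summands are centred, with covariance $\Omega-\Gamma$. The first limit does not depend on the original data, so the two parts are asymptotically independent. Hence $\sqrt m(\bar s-\bar x)$ is asymptotically Normal with mean zero and covariance $\Omega+(m/n)(\Omega-\Gamma)$.

The pooled covariance of the predictors tends to $V$. Also $\max_i|z_i|=o_P(\sqrt N)$, and $\omega=Z'a$ is $O_P(\sqrt N)$. On any ball of radius $O(N^{-1/2})$ about zero, the Hessian of the unpenalized objective is therefore $Z'Z+o_P(N)$. By convexity, $\hat\beta=(Z'Z)^{-1}\omega+o_P(N^{-1/2})$. It follows that
\[
T=m(\bar s-\bar x)'V^{-1}(\bar s-\bar x)+o_P(1),
\]
which has the stated limit. \qed

\begin{thebibliography}{99}
\bibitem{a} Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
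\bibitem{b} Bowen, C. M. and Snoke, J. (2021). Comparative study of differentially private synthetic data algorithms from the NIST PSCR differential privacy synthetic data challenge. \emph{Journal of Privacy and Confidentiality} 11.
\bibitem{c} Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
\bibitem{d} Chernoff, H. and Lehmann, E. L. (1954). The use of maximum likelihood estimates in $\chi^2$ tests for goodness of fit. \emph{Annals of Mathematical Statistics} 25.
\bibitem{e} Drechsler, J. (2022). Challenges in measuring utility for fully synthetic data. In \emph{Privacy in Statistical Databases}. Springer.
\bibitem{f} El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proceedings of the National Academy of Sciences} 110.
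\bibitem{g} Fan, Y., Demirkaya, E. and Lv, J. (2019). Nonuniformity of p-values can occur early in diverging dimensions. \emph{Journal of Machine Learning Research} 20.
\bibitem{h} Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Annals of Statistics} 21.
\bibitem{i} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{j} Lee, Y. T. and Vempala, S. S. (2017). Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. In \emph{Proceedings of FOCS 2017}.
\bibitem{k} Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.
\bibitem{l} Mardia, K. V. (1974). Applications of some measures of multivariate skewness and kurtosis in testing normality and robustness studies. \emph{Sankhy\=a B} 36.
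\bibitem{m} Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. \emph{Annals of Applied Probability} 21.
\bibitem{n} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics} 16.
\bibitem{o} Raab, G. M., Nowok, B. and Dibben, C. (2021). Assessing, visualizing and improving the utility of synthetic data. arXiv:2109.12717.
\bibitem{p} Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{Journal of Multivariate Analysis} 54.
\bibitem{q} Snoke, J., Raab, G. M., Nowok, B., Dibben, C. and Slavkovic, A. (2018). General and specific utility measures for synthetic data. \emph{Journal of the Royal Statistical Society A} 181. arXiv:1604.06651 (2016).
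\bibitem{r} Sur, P., Chen, Y. and Cand\`es, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probability Theory and Related Fields} 175.
\bibitem{s} Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{International Mathematics Research Notices}. arXiv:1606.03557.
\bibitem{t} Woo, M.-J., Reiter, J. P., Oganian, A. and Karr, A. F. (2009). Global measures of data utility for microdata masked for disclosure limitation. \emph{Journal of Privacy and Confidentiality} 1.
\end{thebibliography}

\end{document}
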